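# Almost Every Sample Size Works: Deterministic Z-Order Selection for Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to compress a planar kernel density estimate is to sort the points in Z-order and keep $k$ of them at evenly spaced ranks. Zheng, Jestes, Phillips and Li proposed this method, but proved a bound only for a randomized variant. For a given $k$, the deterministic method can be as inaccurate as a random sample. We ask how many values of $k$ can be bad for one data set. For error $\varepsilon$ the answer is $\Theta(\varepsilon^{-4/3})$. On every input, all but $O(\varepsilon^{-4/3})$ sizes give an $\varepsilon$-approximation, simultaneously for the Gaussian, Laplace, Triangle and Epanechnikov kernels at all bandwidths. Conversely, for every total order on the square, some input defeats each of the first $\Omega(\varepsilon^{-4/3})$ sizes. For the Gaussian kernel we also determine, up to logarithmic factors, how the average error depends on the bandwidth and the dimension.

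**Categories and Subject Descriptors:** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Geometrical problems and computations

**Keywords:** Kernel density estimate, coreset, Z-order, systematic sampling

## 1. INTRODUCTION

A kernel density estimate turns a point set $P$ into a function by averaging a bump placed at each point. When $P$ is large, it is replaced by a small subset with nearly the same estimate. On the line it suffices to sort $P$ and keep $\lceil 1/\varepsilon\rceil$ evenly spaced points. Zheng, Jestes, Phillips and Li [16] carried this rule to the plane by sorting along the Z-order curve. They analyzed a variant, Zrandom, that draws an independent random point from each block of ranks. They report that the deterministic rule, Zorder, works better in practice, and they leave it without a guarantee.

There is a reason for this. If the data alternate between left and right with the same period as the sample, then every selected point is displaced the same way, and the error is of order $k^{-1/2}$. But such data are tuned to $k$. In a database the points come first, and the size is chosen later to fit a memory budget. A user who asks for 10,000 points would be equally content with 10,037. So we ask: *for how many sizes can one data set be bad?*

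**Our contributions.** In the plane the answer is $\Theta(\varepsilon^{-4/3})$, with no logarithmic factor (Theorems 2 and 4). The lower bound holds for every total order, so no other curve improves on Z-order by more than a constant.

More generally, we average the error over $H\le N$ consecutive sizes starting at $N$, and find the worst case of this average over all inputs. Below, $\Delta$ is the width of the domain measured in bandwidths.

| Setting | Average error | $H=1$ | $H=N$ |
|---|---|---|---|
| Plane, all bandwidths at once | $N^{-1/2}H^{-1/4}$ | $N^{-1/2}$ | $N^{-3/4}$ |
| Plane, Gaussian, given $\Delta\ge1$ | $\min(\Delta,H^{1/4})/\sqrt{NH}$ | $N^{-1/2}$ | $\min(\Delta,N^{1/4})/N$ |
| $d\ge3$, Gaussian, worst fixed bandwidth | $(NH)^{-1/d}$ | $N^{-1/d}$ | $N^{-2/d}$ |

The first row is tight up to constants, the second up to $\log^2N$, and the third up to $\log^{5/2}N$. For constant $\Delta$, most sizes of order $\frac1\varepsilon\log^2\frac1\varepsilon$ succeed. This is below the bound that [16] proves for the randomized variant.

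The exponent $3/4$ has a short explanation. A cluster that receives $R$ of the $N$ samples can cause error $\sqrt R/N$, and it stays in step with the sample for $N/R$ consecutive sizes. There is room for $N/R$ clusters, so with $R\approx\sqrt N$ they spoil all $N$ sizes. Our main task is to show that no input is worse.

Section 2 gives definitions and Section 3 reviews earlier work. Section 4 develops the one-dimensional tool. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 concludes, and three proofs appear in the Appendix.

## 2. PROBLEM FORMULATION

Let $P\subset[0,1)^d$ consist of $n$ points, with repetitions allowed. For a kernel $\kappa:\mathbb R^d\to\mathbb R$, a bandwidth $\sigma>0$ and a query $x\in\mathbb R^d$, put
$$K_{x,\sigma}(p)=\kappa\Big(\frac{p-x}{\sigma}\Big),\qquad \mathrm{KDE}^\sigma_P(x)=\frac1n\sum_{p\in P}K_{x,\sigma}(p).$$
As in [12, 14], the height of the kernel is held fixed as $\sigma$ varies, rather than its integral. A planar kernel is *admissible* if:

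- (A1) $\kappa$ is Lipschitz, and $\kappa$ and $\nabla\kappa$ are integrable;
- (A2) the distributional Hessian $D^2\kappa$ is a finite measure.

The four *standard* kernels are admissible: Gaussian $e^{-\|z\|^2/2}$, Laplace $e^{-\|z\|}$, Triangle $(1-\|z\|)_+$, and Epanechnikov $(1-\|z\|^2)_+$.

A *cell* is a half-open dyadic cube in $\mathbb R^d$. A total order on $[0,1)^d$ is a *quadtree order* if the points of each cell are consecutive. Z-order and Hilbert order are examples.

**Definition 1 (Selection and its error)** Sort $P$ as $p_1,\dots,p_n$. For $k\ge1$, let $Q_k$ be the multiset of points with ranks $\lceil(i-\frac12)n/k\rceil$, $1\le i\le k$. Define
$$\mathrm{err}_k(\sigma)=\|\mathrm{KDE}^\sigma_P-\mathrm{KDE}^\sigma_{Q_k}\|_\infty,\qquad \mathrm{err}_k=\sup_{\sigma>0}\mathrm{err}_k(\sigma).$$

We use exact ranks throughout. The approximate-quantile implementation suggested in [16] is not covered.

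A *window* is a set $W=\{N,\dots,N+H-1\}$ with $1\le H\le N$, and $\operatorname{avg}$ denotes the average over $k\in W$. Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $\kappa$ and $d$. Logarithms are to base 2.

## 3. BACKGROUND AND RELATED WORK

For Zrandom applied after random sampling, Zheng et al. [16] give size $O(\frac1\varepsilon\log^{2.5}\frac1\varepsilon)$, building on the matchings of Phillips [11]. Discrepancy methods adapted to the data and the kernel give smaller sets in fixed dimension. Phillips and Tai [12] obtain $O(\frac1\varepsilon\sqrt{\log(1/\varepsilon)})$ for a large class of positive definite kernels. Bozzai and Rothvoss [3] improve this for several of them, and Tai [14] obtains the optimal $O(1/\varepsilon)$ for the Gaussian. These results concern other algorithms, and Theorem 4 shows that even spacing in a fixed order cannot match them.

The classical way to serve all standard kernels and bandwidths with one subset is an $\varepsilon$-approximation for disks [7]. Matchings of low crossing number give one of size $O(\varepsilon^{-4/3}\log^{2/3}\frac1\varepsilon)$ [10]. Theorem 2 serves these kernels by sorting alone, and without the logarithm.

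Even spacing is known in statistics as systematic sampling [9], and its sensitivity to periodic data is well known. The closest results on space-filling curves concern one size at a time. For the uniform distribution and the Hilbert curve, He and Owen [5] obtain the deterministic rate $k^{-1/d}$, and faster rates with independent randomization. Gerber, Chopin and Whiteley [4] prove a variance bound for Hilbert-ordered stratified resampling, and consistency for the systematic version. We know of no earlier guarantee better than $k^{-1/d}$ for the deterministic rule on arbitrary data.

Averaging a quadrature error over the number of nodes is an idea of Bakhvalov [2], developed by Kritzer, Kuo, Nuyens and Ullrich [8]. They choose a random prime and use the fact that a frequency has few large prime divisors. Without a random shift, their theorem needs Sobolev smoothness above $1/2$. Our integrands lack this smoothness, and we must also handle all integers, short windows, and a supremum over queries. We combine their idea with smoothing in the style of the Erdős–Turán inequality [15] and the heavy paths of Sleator and Tarjan [13].

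## 4. WARM-UP: ONE DIMENSION

Selection is a one-dimensional quadrature rule. For a function $f$ on $(0,1]$ with values in a Hilbert space, define
$$e_k(f)=\frac1k\sum_{i=1}^k f\Big(\frac{i-1/2}{k}\Big)-\int_0^1f .$$
We call the points $(i-\frac12)/k$ the *nodes* of $k$. With $q(t)=p_{\lceil tn\rceil}$,
$$\mathrm{KDE}^\sigma_{Q_k}(x)-\mathrm{KDE}^\sigma_P(x)=e_k(K_{x,\sigma}\circ q).\tag{1}$$

An *$R$-step function* has norm at most 1, is constant on each of at most $R$ disjoint intervals, and vanishes elsewhere.

**Lemma 1** *If $f$ is an $R$-step function supported in an interval of length $m$, then $\|e_k(f)\|\le\min(R/k,\ 2m+1/k)$.*

PROOF. The number of nodes in an interval $I$ differs from $k|I|$ by at most 1. Apply this to each step for the first bound, and to the supporting interval for the second. □

The rule with $k$ nodes errs only at frequencies divisible by $k$, so we measure how many frequencies different sizes share. Let $\tau(\ell)$ be the number of divisors of $\ell$ in $W$. For $M\ge1$ and $k\in W$ put
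$$\rho(a)=a(1+a/M),\qquad w_M(k)=\sum_{a\ge1}\frac{\tau(ak)}{\rho(a)} .$$

**Lemma 2** *$\operatorname{avg} w_M\lesssim\log^2(2M)$.*

PROOF. A size $k'$ divides $ak$ exactly when $b(k,k')=k'/\gcd(k,k')$ divides $a$. Hence $w_M(k)=\sum_{k'\in W}S(b(k,k'))$, where
$$S(b)=\sum_{u\ge1}\frac1{\rho(bu)}\lesssim\min\Big(\frac{\log 2M}{b},\ \frac M{b^2}\Big).$$
We count the pairs in $W^2$ with $b(k,k')\le B$, where $B\ge1$. There are $H$ pairs with $k=k'$. For any other such pair, $g=\gcd(k,k')$ satisfies $N/B\le g<H$, and $W$ contains at most $2H/g$ multiples of $g$. So the count is at most
$$H+\sum_{g\ge N/B}4H^2/g^2\le H+8H^2B/N\le9HB.$$
Grouping the pairs by $2^i\le b<2^{i+1}$ gives $\operatorname{avg}w_M\lesssim\sum_{i\ge0}\min(\log2M,\,M2^{-i})\lesssim\log^2(2M)$. □

Extend $f$ periodically, and let $\omega_h(t)$ be the diameter of $f([t-h,t+h])$. Integrals below are over one period.

**Lemma 3** *Let $f$ be piecewise constant with finitely many pieces. Let $M\ge1$ and $h_0=1/(MN)$. Suppose that $\int\omega_h^2\le V^2h$ for all $h\ge h_0$. Then there are numbers $X_k\ge0$, $k\in W$, with*
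$$\|e_k(f)\|\le X_k+\int\omega_{2h_0},\qquad \sum_{k\in W}\frac{X_k^2}{w_M(k)}\lesssim\frac{V^2\log 2M}{N}.$$

PROOF. Let $\phi_h$ be the uniform density on $[-h,h]$, so that $|\hat\phi_h(\ell)|\le\min(1,1/(2\pi h|\ell|))$. Put $F=f*\phi_{h_0}$ and $G=\omega_{2h_0}*\phi_{h_0}$. Then $\int F=\int f$, and $\|f-F\|\le\omega_{h_0}\le G$ at every point. Therefore $\|e_k(f)-e_k(F)\|$ is at most the mean of $G$ over the nodes, which is $e_k(G)+\int\omega_{2h_0}$. The first claim follows with $X_k=\|e_k(F)\|+|e_k(G)|$.

Let $U$ be $F$ or $G$. It is Lipschitz, so its Fourier series converges absolutely and $e_k(U)=\sum_{a\ne0}(-1)^a\hat U(ak)$. By Cauchy–Schwarz,
$$\|e_k(U)\|^2\le2w_M(k)\sum_{a\ne0}\frac{\rho(|a|)}{\tau(ak)}\|\hat U(ak)\|^2 .$$
As $k$ ranges over $W$, a frequency $\ell$ occurs $\tau(\ell)$ times, always with $1\le|a|\le|\ell|/N$. Thus
$$\sum_{k\in W}\frac{\|e_k(U)\|^2}{w_M(k)}\le\frac2N\sum_{|\ell|\ge N}|\ell|(1+h_0|\ell|)\|\hat U(\ell)\|^2.\tag{2}$$
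Moreover $|\ell|(1+h_0|\ell|)|\hat\phi_{h_0}(\ell)|^2\le2\min(|\ell|,1/h_0)$.

For $U=G$, Parseval bounds the last sum in (2) by $(2/h_0)\int\omega_{2h_0}^2\le4V^2$.

For $U=F$, take any $L\le1/h_0$. Since $|1-\hat\phi_{1/L}(\ell)|\ge\frac12$ for $|\ell|\ge L$,
$$\sum_{|\ell|\ge L}\|\hat f(\ell)\|^2\le4\int\|f-f*\phi_{1/L}\|^2\le4\int\omega_{1/L}^2\le4V^2/L .$$
Multiply by $L$ and add over the values $L=2^iN\le MN$, $i\ge0$. This gives $\sum_{|\ell|\ge N}\min(|\ell|,1/h_0)\|\hat f(\ell)\|^2\lesssim V^2\log2M$, as required. □

An $R$-step function has at most $2R$ jumps per period. So $\omega_h\le2$, and $\omega_h$ vanishes outside a set of measure $4Rh$. Lemma 3 therefore applies with
$$V^2=16R,\qquad\int\omega_{2h_0}\le\frac{16R}{MN}.\tag{3}$$

The next lemma sets aside the few sizes that share unusually many frequencies. This is what keeps logarithms out of the main theorem.

**Lemma 4** *For each $\lambda\ge1$ there is a set $W_\lambda\subset W$ with $|W\setminus W_\lambda|\lesssim H/\lambda^2$ such that, for every $R$, every $R$-step function $f$ and every $u>0$,*
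$$\#\{k\in W_\lambda:\|e_k(f)\|>u/N\}\lesssim\lambda^2NR^{3/2}u^{-5/2}.$$

PROOF. Let $W_\lambda$ consist of the sizes with $\sum_{r\ge0}2^{-r/4}w_{2^r}(k)\le\lambda^2$. By Lemma 2 this sum has average $O(1)$, so Markov's inequality bounds $|W\setminus W_\lambda|$.

If $u\ge R$, the count is zero by Lemma 1. Otherwise let $M$ be the power of two in $[32R/u,64R/u)$. By (3), each counted size has $X_k>u/(2N)$. It also has $w_M(k)\le\lambda^2M^{1/4}$. By Lemma 3 the count is $\lesssim\lambda^2NRu^{-2}M^{1/4}\log2M$, and $M^{1/4}\log 2M\lesssim(R/u)^{1/2}$. □

## 5. TWO DIMENSIONS

In this section $P$ is arbitrary and is sorted by any quadtree order. For a cell $C$, the set $I_C=\{t:q(t)\in C\}$ is then an interval. Its length $m(C)$ is the fraction of $P$ in $C$, which we call the *mass* of $C$.

### 5.1 A Fixed Bandwidth

**Theorem 1** *For the planar Gaussian kernel with $\sigma=1/\Delta$,*
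$$\operatorname{avg}\mathrm{err}_k(\sigma)\lesssim\frac{\Delta\log^2(2N)}{\sqrt{NH}} .$$

PROOF. The Gaussian is positive definite, so $K_{x,\sigma}(p)=\langle\Phi(x),\Phi(p)\rangle$ for unit vectors $\Phi(p)$ in a Hilbert space. They satisfy $\|\Phi(p)-\Phi(p')\|^2=2-2K_{p',\sigma}(p)\le\Delta^2\|p-p'\|^2$. By (1), $\mathrm{err}_k(\sigma)\le\|e_k(f)\|$ for $f=\Phi\circ q$.

Let $\Gamma_j$ be the set of endpoints, modulo 1, of the nonempty intervals $I_C$ with $C$ of side $2^{-j}$. Then $|\Gamma_j|\le4^j$. We always have $\omega_h(t)^2\le2\Delta^2$, and $\omega_h(t)^2\le2\Delta^24^{-j}$ if $[t-h,t+h]$ avoids $\Gamma_j$. With $J=\lceil\log2N\rceil$ this gives
$$\int\omega_h^2\le2\Delta^2\Big(4^{-J}+\sum_{j=1}^J4^{1-j}\cdot2h|\Gamma_j|\Big)\lesssim\Delta^2Jh\qquad(h\ge N^{-2}).$$
Apply Lemma 3 with $M=H$ and $V^2=O(\Delta^2\log2N)$. The term $\int\omega_{2h_0}$ is at most $V\sqrt{2/(NH)}$. By Cauchy–Schwarz and Lemma 2,
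$$\operatorname{avg}X_k\le(\operatorname{avg}w_H)^{1/2}\Big(\operatorname{avg}\frac{X_k^2}{w_H(k)}\Big)^{1/2}\lesssim\frac{V\log^{3/2}(2H)}{\sqrt{NH}}.\qquad\square$$

### 5.2 Centroid Errors

To remove the dependence on $\Delta$, we bound the first-moment error of every cell. If $C$ has lower left corner $o_C$, put
$$y_C(p)=\frac{p-o_C}{\operatorname{diam}C},\qquad f_C=(y_C\circ q)\mathbf 1_{I_C},\qquad D_k(C)=\|e_k(f_C)\| .$$
Expanding both coordinates in binary gives $f_C=\sum_{j\ge1}2^{-j}f_{C,j}$. The $j$th digits are constant on each subcell $j$ levels below $C$. So $f_{C,j}$ is a $4^j$-step function supported in $I_C$.

Among the four children of each cell, call one of largest mass *heavy* and the others *light*. A light cell has at most half the mass of its parent, so the light cells with mass in $[m,2m)$ are disjoint. Consequently at most $2/m$ light cells have mass at least $m$, however deep the quadtree is.

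**Lemma 5** *For $\theta\ge2$, let $Z_k(\theta)$ be the number of light cells $B$ with $D_k(B)>17\theta/N$. Then $\sum_{k\in W_\lambda}Z_k(\theta)\lesssim\lambda^2N^2/\theta^4$.*

PROOF. Put $Y_j=N\|e_k(f_{B,j})\|$, so that $ND_k(B)\le\sum_j2^{-j}Y_j$. Lemma 1 gives $Y_j\le4^j$, so the terms with $2^j\le\theta$ add up to at most $2\theta$.

For the other terms write $z_j=2^j/\theta>1$ and $u_j=\theta^2z_j^{9/10}\ge4$. If $Y_j\le u_j$ for all of them, they add up to at most $\theta\sum_jz_j^{-1/10}\le15\theta$. So every pair $(B,k)$ that we count has $Y_j>u_j$ for some such $j$.

By Lemma 1, this forces $m(B)\ge u_j/(4N)$, which leaves at most $8N/u_j$ light cells. Applying Lemma 4 to each, the number of pairs for this $j$ is
$$\lesssim\frac N{u_j}\cdot\lambda^2N8^ju_j^{-5/2}=\lambda^2N^2\theta^{-4}z_j^{-3/20}.$$
The sum over $j$ is geometric. □

From now on let $\eta=N^{-1/2}H^{-1/4}$. Note that $\eta N\ge N^{1/4}$.

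**Lemma 6** *Let $\lambda\ge1$. For all but $O(H/\lambda^2)$ sizes $k\in W$, there are numbers $E(C)\ge0$ such that $D_k(C)\le E(C)+O(1/N)$ for every cell, and for every side length $s$,*
$$\Big(\sum_{C\text{ of side }s}E(C)^5\Big)^{1/5}\lesssim\lambda\eta .$$

PROOF. Consider the thresholds $\theta_r=2^{1-r}\lambda\eta N$ for those $r\ge0$ with $\theta_r\ge2$. Lemma 5 gives $\sum_{k\in W_\lambda}Z_k(\theta_r)\lesssim2^{4r}H/\lambda^2$. By Markov's inequality and a sum over $r$, all but $O(H/\lambda^2)$ sizes satisfy $Z_k(\theta_r)<2^{9r/2}$ for every $r$.

Fix such a size. Then $Z_k(\theta_0)=0$, and the last threshold is below 4. Let $D^*(B)=D_k(B)$ if $D_k(B)>68/N$, and $D^*(B)=0$ otherwise. It follows that
$$\sum_{B\text{ light}}D^*(B)^5\lesssim\sum_r2^{9r/2}(2^{-r}\lambda\eta)^5\lesssim(\lambda\eta)^5.\tag{4}$$

On a child $B$ of any cell $C$, the function $y_C-\frac12y_B$ is a constant of norm at most $\frac12$. By Lemma 1, $D_k(C)\le\frac12\sum_BD_k(B)+2/N$, where $B$ ranges over the children. Iterate this along the path of heavy children starting at $C$. The remainder tends to zero because $D_k\le2$. If $L_i(C)$ denotes the three light cells beside the path at depth $i$, we obtain
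$$D_k(C)\le E(C)+O(1/N),\qquad E(C)=\sum_{i\ge1}2^{-i}\sum_{B\in L_i(C)}D^*(B).$$
For fixed $i$, the sets $L_i(C)$ are disjoint as $C$ ranges over the cells of side $s$. The triangle inequality in $\ell_5$ and (4) finish the proof. □

### 5.3 All Bandwidths at Once

**Theorem 2** *For every admissible kernel, every planar $P$, every window and every $\varepsilon>0$,*
$$\#\{k\in W:\mathrm{err}_k>\varepsilon\}\lesssim\frac{\sqrt H}{N\varepsilon^2}.$$
*Consequently:*

- *$\operatorname{avg}\mathrm{err}_k\lesssim N^{-1/2}H^{-1/4}$, and*
- *for $\varepsilon\le1$, only $O(\varepsilon^{-4/3})$ positive integers $k$ have $\mathrm{err}_k>\varepsilon$.*

PROOF. Let $k$ satisfy the conclusion of Lemma 6, a condition that does not involve the kernel. We show that $\mathrm{err}_k\lesssim\lambda\eta$.

Fix $g=K_{x,\sigma}$, and let $s$ be the power of two in $(\sigma/2,\sigma]$. *Generation $j$* consists of the cells of side $s_j=2^{-j}s$. Let $\pi_C$ be the affine function with the same mean value and mean gradient on $C$ as $g$, with respect to area. Put $A_C=\pi_C$ in generation 0. In later generations put $A_C=\pi_C-\pi_{C'}$, where $C'$ is the parent of $C$. Let $c_C=\sup_C|A_C|$. We claim that in generation $j$,
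$$\max_Cc_C\lesssim2^{-j},\qquad\sum_Cc_C\lesssim1.\tag{5}$$

For $j=0$, both bounds follow from $\sum_Cc_C\lesssim s^{-2}\|g\|_1+s^{-1}\|\nabla g\|_1\lesssim1$.

In every generation, $g-\pi_C$ is $O(1/\sigma)$-Lipschitz and has mean zero on $C$. Hence
$$\sup_C|g-\pi_C|\lesssim2^{-j},\tag{6}$$
which gives the first bound for $j\ge1$. For the second we use the Poincaré inequality [1]: a function $v$ of bounded variation with mean zero on a square $C$ of side $s_j$ satisfies $\int_C|v|\lesssim s_j|Dv|(C)$. Applying it twice gives $\int_C|g-\pi_C|\lesssim s_j^2|D^2g|(C)$. The supremum of the absolute value of an affine function on a square is at most a constant times its mean. Therefore $c_C\lesssim|D^2g|(C')$. In the plane $|D^2g|(\mathbb R^2)=|D^2\kappa|(\mathbb R^2)$, so summing proves (5).

By (5), the $\ell_{5/4}$ norm of $(c_C)$ in generation $j$ is $O(2^{-j/5})$. We can write $A_C=\alpha+\langle\beta,y_C\rangle$ with $|\alpha|,\|\beta\|\lesssim c_C$, so
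$$|e_k((A_C\mathbf 1_C)\circ q)|\lesssim c_C\,(E(C)+1/N).$$
Let $J=\lceil\log N\rceil$. By (6), the sum of $A_C\mathbf 1_C$ over generations $0,\dots,J$ is uniformly within $O(1/N)$ of $g$. Hölder's inequality and Lemma 6 now give
$$|e_k(g\circ q)|\lesssim\frac{J+1}N+\sum_{j\ge0}2^{-j/5}\lambda\eta\lesssim\lambda\eta .$$

Thus $\mathrm{err}_k\le C_0\lambda\eta$ for all but $O(H/\lambda^2)$ sizes, where $C_0$ is a constant. Take $\lambda=\varepsilon/(C_0\eta)$ to get the count $O(H\eta^2/\varepsilon^2)$, which is the stated bound. If this $\lambda$ is below 1, the bound is trivial.

Integrating the tail bound gives the average. For the last claim, add the counts over the windows $[N,2N)$, where $N\ge\varepsilon^{-4/3}$ is a power of two. The total is $\lesssim\varepsilon^{-2}\sum_NN^{-1/2}\lesssim\varepsilon^{-4/3}$, and fewer than $2\varepsilon^{-4/3}$ sizes precede these windows. □

### 5.4 Higher Dimensions

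For $d\ge3$ the finest relevant level of the tree determines the rate.

**Theorem 3** *For the Gaussian kernel in dimension $d\ge3$ and every fixed $\sigma$,*
$$\operatorname{avg}\mathrm{err}_k(\sigma)\lesssim(NH)^{-1/d}\log^{5/2}(2N).$$

The proof is in the Appendix, and Theorem 6 shows that the exponent is exact. Over a full window, Zorder therefore beats the $N^{-1/2}$ rate of random sampling for $d\le3$, has the same exponent for $d=4$, and can be worse for $d\ge5$.

## 6. HARD INPUTS

### 6.1 Is Another Order Better?

Fix a standard kernel and any total order $\prec$ on $[0,1)^2$. No regularity of the order is assumed. An *$R$-ladder* consists of a query $x$ and points $p_1^-\prec p_1^+\prec\dots\prec p_R^-\prec p_R^+$ with
$$K_{x,\sigma}(p_i^+)-K_{x,\sigma}(p_i^-)\ge c_0/\sqrt R\qquad\text{for all }i.$$
Here $c_0\in(0,1]$ is a constant, depending only on the kernel, for which the following lemma holds. The proof is in the Appendix.

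**Lemma 7** *For any positive integers $R_1,\dots,R_J$ and any $\Lambda>0$, there are a bandwidth $\sigma$ and an $R_i$-ladder for each $i$ such that each ladder wholly precedes the next in $\prec$. Distinct ladders, including their queries, are at distance at least $\Lambda\sigma$.*

We build $P$ by giving rational masses to points of ladders. Any leftover mass goes to one point of an extra ladder. By taking $\Lambda$ large, we make the effect of each ladder on the queries and points of the others as small as we wish.

A *$(k_0,R)$-gadget* is a pair of consecutive $R$-ladders in which every point has mass $1/(2k_0)$. Its total mass is $2R/k_0$.

**Lemma 8** *Suppose $P$ contains a $(k_0,R)$-gadget and $\Lambda$ is large enough. Then $\mathrm{err}_k(\sigma)\ge c_0\sqrt R/(8k_0)$ whenever $k_0\le k\le k_0(1+c_0/(4R))$.*

PROOF. Rescale the gadget's parameter interval to $(0,2R]$. Each pair occupies a unit interval, with $p^-$ on the first half and $p^+$ on the second. The nodes have spacing $k_0/k=1-\delta$, where $0\le\delta<c_0/(4R)$. At most $2R+1$ of them lie in $(0,2R]$. Their positions modulo 1 thus drift monotonically by at most $2R\delta<\frac12$, and the sign of the selected point changes at most once.

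So in one of the two ladders all selected points have the same sign. The spacing lies in $(\frac12,1]$, so that ladder has exactly one node per pair. Let $g$ be the kernel at its query. The ladder's contribution to the error has absolute value
$$\Big|\frac1k\sum_ig(p_i^\pm)-\frac1{2k_0}\sum_i\big(g(p_i^-)+g(p_i^+)\big)\Big|\ge\frac{c_0\sqrt R}{2k_0}-\frac{R\delta}{k_0}\ge\frac{c_0\sqrt R}{4k_0}.$$
For large $\Lambda$, the other ladders contribute less than half of this bound. □

**Theorem 4** *For every standard kernel and every total order on $[0,1)^2$, with constants independent of the order:*

- *for each window there are $P$ and $\sigma$ with $\mathrm{err}_k(\sigma)\gtrsim N^{-1/2}H^{-1/4}$ for every $k\in W$, and*
- *for each $\varepsilon\le1/8$ there are $P$ and $\sigma$ with $\mathrm{err}_k(\sigma)>\varepsilon$ for every $k\le c\,\varepsilon^{-4/3}$, where $c>0$ is a constant.*

PROOF. A gadget with $k_0\in W$ handles at least $c_0N/(4R)$ consecutive sizes. So at most $1+4RH/(c_0N)$ gadgets force error $c_0\sqrt R/(16N)$ throughout $W$. Their total mass is at most
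$$\frac{2R}N+\frac{8R^2H}{c_0N^2}.\tag{7}$$

For the first claim take $R=\lfloor c'N/\sqrt H\rfloor$, with $c'$ small enough that (7) is at most 1. We have $R\ge1$ unless $N$ is bounded by a constant. In that case take $2N$ points of equal mass, one per ladder. Each $Q_k$ misses one of them, and the query at that point has error $\Omega(1)$.

For the second claim, treat each window $[N,2N)$ with $N$ a power of two and $1/(16\varepsilon)\le N\le c\,\varepsilon^{-4/3}$. Use $R=\lceil(32\varepsilon N/c_0)^2\rceil$, which forces error $2\varepsilon$. By (7) this window needs mass $O(\varepsilon^4N^3)$. The total is $O(c^3)$, which is at most $\frac12$ for small $c$.

The remaining sizes are below $J_0=\lceil1/(8\varepsilon)\rceil$. Add $J_0$ points from further ladders, one per ladder, each with mass $1/(2J_0)\ge2\varepsilon$. A remaining size misses one of them, and the query there has error more than $\varepsilon$. □

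### 6.2 The Effect of the Bandwidth

The smaller of the bounds in Theorems 1 and 2 is always right up to a factor $O(\log^2 2N)$. The proof is in the Appendix.

**Theorem 5** *For the planar Gaussian kernel, every quadtree order, every window and every $\sigma=1/\Delta\le1$, some $P$ has*
$$\operatorname{avg}\mathrm{err}_k(\sigma)\gtrsim\frac{\min(\Delta,H^{1/4})}{\sqrt{NH}} .$$

### 6.3 Are Other Ranks Better?

A *rank rule with $H$ options* fixes, for each $n$, a list of $H$ sets of at most $2N$ ranks. Each option estimates the density, in any manner, from the points at its ranks. Zorder over a window is an example. The next bound is the standard fooling argument for quadrature with few random bits; compare [6].

**Theorem 6** *For the Gaussian kernel with $\sigma=1$ and any quadtree order in dimension $d$, every such rule has average error $\Omega((NH)^{-1/d})$ on some input.*

PROOF. Let $n=2^{dj}$ be the smallest such number with $n\ge4NH$. Put one point at the center of each cell of side $2^{-j}$ in the unit cube. At least half of the ranks are used by no option. Form two inputs by moving all those points by $+2^{-j-2}$, or all by $-2^{-j-2}$, in the first coordinate. No rank changes, so each option returns the same answer on both inputs. At $x=(\frac32,\frac12,\dots,\frac12)$ the true values differ by $\Omega(2^{-j})$. □

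So in the plane with $\sigma=1$, and in the worst case for $d\ge3$, spending $\log H$ random bits on the sample size is within logarithmic factors of the best way to spend them on ranks.

## 7. CONCLUSION

Deterministic Z-order selection has a guarantee on every data set once the sample size is allowed to vary. In the plane only $O(\varepsilon^{-4/3})$ sizes fail, and no order of the square has a better worst-case bound. For the Gaussian kernel on a domain a few bandwidths wide, a typical size $k$ has error $O(\log^2k/k)$. The exact logarithmic factors in Theorems 1 and 3 remain open.

## 9. APPENDIX

PROOF OF THEOREM 3. Let $s$ be the power of two in $(\sigma/2,\sigma]$. Let $C$ range over the cells of side $s$, with centers $z_C$. The monomial map $\Psi(u)=(u^\alpha)_{\alpha\in\mathbb Z_{\ge0}^d}$ from $[-\frac12,\frac12]^d$ to $\ell_2$ is bounded and Lipschitz.

Write $K_{x,\sigma}(z_C+su)=\langle\beta_C,\Psi(u)\rangle$, where $\beta_C$ lists the Taylor coefficients. By Parseval, $\|\beta_C\|$ is at most the maximum modulus of this entire function on the unit polydisc. That maximum is $O(\exp(-\|z_C-x\|^2/(4\sigma^2)))$, so $\sum_C\|\beta_C\|\lesssim1$. Hence
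$$\mathrm{err}_k(\sigma)\lesssim\max_C\|e_k(\psi_C)\|,\qquad\psi_C=\Psi((q-z_C)/s)\,\mathbf 1_{I_C}.$$

Let $J$ be the largest integer with $2^{dJ}\le NH$. Round $q$ to the centers of successively finer subcells and take differences. Up to uniform error $O(2^{-J})$, this writes $\psi_C$ as a constant multiple of $\sum_{j=0}^J2^{-j}\psi_{C,j}$, where $\psi_{C,j}$ is a $2^{dj}$-step function supported in $I_C$.

Fix $j$ and put $\mu=2^{dj}/(NH)\in[N^{-2},1]$. If $m(C)\le\mu^{1/3}$, Lemma 1 gives $\|e_k(\psi_{C,j})\|\le3\mu^{1/3}$. There are at most $\mu^{-1/3}$ other cells. For these, Lemma 3 with $M=H$ and (3) give $\|e_k(\psi_{C,j})\|\le16\mu+X_{C,k}$, and
$$\operatorname{avg}\max_CX_{C,k}\le(\operatorname{avg}w_H)^{1/2}\Big(\sum_C\operatorname{avg}\frac{X_{C,k}^2}{w_H(k)}\Big)^{1/2}\lesssim\mu^{1/3}\log^{3/2}(2H).$$
Therefore
$$\operatorname{avg}\mathrm{err}_k(\sigma)\lesssim2^{-J}+\log^{3/2}(2H)\sum_{j=0}^J2^{-j}\Big(\frac{2^{dj}}{NH}\Big)^{1/3}.$$
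For $d\ge3$ the terms are nondecreasing in $j$. The last is at most $2^{-J}\lesssim(NH)^{-1/d}$, and there are $O(\log2N)$ of them. □

PROOF OF LEMMA 7. *The kernel.* A standard kernel is radial and is $C^1$ near the circle $\|z\|=\frac12$, with negative radial derivative. So there are constants $r_0\le\frac12$ and $c_1>0$ with the following property. For any unit vector $v$, on the disk of radius $r_0$ about $-v/2$, the derivative of $\kappa$ in every direction within angle $\pi/8$ of $v$ is at least $c_1$.

*Finding dense squares.* We use a standard porosity argument. Put $\nu_i=\lceil4\sqrt{R_i}\rceil$ and $b=4\max_i\nu_i$. For a large $L$, sort the grid $b^{-L}\{0,\dots,b^L-1\}^2$ by $\prec$. Cut it into consecutive groups $G_1,\dots,G_J$, each holding at least a $1/(2J)$ fraction of the grid.

The squares of level $l<L$ are the $b$-adic squares of side $b^{-l}$. Such a square is *full* for a group if the group meets all its $b^2$ children. Given an integer $F$, call a level *poor* for a group if fewer than $F$ of its squares are full. Choose $l_0$ with $F\sum_{l\ge l_0}b^{-2l}\le1/(4J)$, and consider only levels $l\ge l_0$.

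Suppose a group has $t$ poor levels. Delete its points that lie in full squares of those levels. At least a $1/(4J)$ fraction of the grid remains. At each poor level, every square has a child containing no remaining point. Hence $(1-b^{-2})^t\ge1/(4J)$, and $t\le b^2\ln(4J)$. If $L>l_0+Jb^2\ln(4J)$, some level $l$ is therefore poor for no group.

Put $s=b^{-l}$ and $\sigma=s/r_0$. Greedily choose a full square $S_i$ of level $l$ for each $G_i$, with centers at least $(\Lambda+2)\sigma$ apart. Each choice excludes a number of squares bounded in terms of $\Lambda$ and $r_0$. So this succeeds if $F$ was chosen large enough in terms of $J$, $\Lambda$ and $r_0$.

*Extracting a ladder.* Divide $S_i$ into a $2\nu_i\times2\nu_i$ array. Each part contains a whole child of $S_i$, and so contains a point of $G_i$. Take one such point from each part whose two indices are even. This gives at least $16R_i$ points at pairwise distance at least $s/(2\nu_i)$.

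Pair them consecutively in $\prec$. Among these $8R_i$ or more pairs, some $R_i$ have their differences $p^+-p^-$ within angle $\pi/8$ of one unit vector $v$. Take the query to be the center of $S_i$ plus $\sigma v/2$. Across each of these pairs the kernel increases by at least $c_1s/(2\nu_i\sigma)\ge c_1r_0/(10\sqrt{R_i})$. So we may take $c_0=\min(1,c_1r_0/10)$. Each ladder and its query lie within $\sigma$ of the center of its square, which gives the separation. □

PROOF OF THEOREM 5. *The input.* Let $J=\lfloor\min(\Delta^2,\sqrt H)\rfloor$. Take $J$ cells in the unit square with side in $(\sigma/2,\sigma]$. Split each into $R$ equal subcells, where $R$ is a power of four and $n=JR\in[20N,80N)$.

Put one point in each subcell $i$, displaced horizontally from its center by a quarter of its side, with sign $z_i=\pm1$. The parameter interval $I_i$ of this point has length $1/n$ and does not depend on the signs. Let $x_C$ be the center of $C$ plus $(\sigma,0)$. The signed error of size $k$ at $x_C$ has the form
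$$\alpha_{C,k}+\sum_iz_i\gamma_{C,i}\,e_k(\mathbf 1_{I_i}),$$
where $\alpha$ and $\gamma$ do not depend on the signs, and $\gamma_{C,i}\gtrsim R^{-1/2}$ for subcells $i$ of $C$.

*Sizes that stay in step.* Assign to each cell $B=\lfloor H/J^2\rfloor$ blocks of $J$ consecutive sizes from $W$, with all blocks disjoint. Consider a block assigned to $C$, where $I_C=(t_C,t_C+1/J]$. By pigeonhole it has a subset $S$ with $|S|\ge J/400$ on which both $k/J$ and $kt_C\bmod1$ vary by at most $1/20$.

Fix $k_1\in S$. Every node $t\in I_C$ of a size in $S$ has $k_1t\bmod1\in[0.4,0.6]$. Since $k_1/n\le0.1$, the intervals $I_i$ containing such nodes lie in $\{t:k_1t\bmod1\in[0.3,0.7]\}$. Since $k_1/J\ge1$, this set covers at most $4/5$ of $I_C$.

Put $\xi_{S,i}=\sum_{k\in S}e_k(\mathbf 1_{I_i})$. At least $R/5$ subcells of $C$ contain no such node and have $\xi_{S,i}=-|S|/n$. Hence $\sum_{i\subset C}|\xi_{S,i}|\ge1/2000$.

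*Choosing the signs.* Give each set $S$ an independent random sign $\zeta_S$, and let $C(S)$ be its cell. Multiply the signed error at $x_{C(S)}$ by $\zeta_S$, and add over all $S$ and all $k\in S$. Maximizing the absolute value over $z$ gives
$$\max_z\sum_{k\in W}\mathrm{err}_k(\sigma)\ge\sum_i\Big|\sum_S\zeta_S\gamma_{C(S),i}\,\xi_{S,i}\Big| .$$
Take expectations and apply Khintchine's inequality, $\mathbb E|\sum_S\zeta_Sa_S|\gtrsim(\sum_Sa_S^2)^{1/2}$. For a subcell of $C$, keep only the $B$ sets assigned to $C$, and then apply Cauchy–Schwarz. The result is at least a constant times
$$\frac1{\sqrt{RB}}\sum_S\sum_{i\subset C(S)}|\xi_{S,i}|\gtrsim J\sqrt{B/R}\gtrsim\sqrt{JH/N}.$$
Dividing by $H$ proves the theorem. □
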